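# Bayesian Model Selection With Nonlocal Priors and No Limit on Model Size

Claude

*Autonomous unpublished manuscript*

Johnson and Rossell (2012) proved that nonlocal priors give consistent model selection when the number of covariates $p$ is at most the sample size $n$. We determine how far their procedure extends to $p>n$, assuming throughout Gaussian errors, a fixed true model, and fixed hyperparameters. Let the variance be known and all $2^p$ models be equally probable a priori. For random designs with independent rows whose one-dimensional projections have bounded densities, the posterior is consistent when $p\le(1-\eta)\,n\log_4 n$. When $p\ge(1+\eta)\,n\log_4 n$, it is inconsistent for every standardized design and every fixed symmetric product prior. For standard Gaussian designs and independent moment priors, we obtain a necessary and sufficient condition for consistency under any limit on model size, or none. The threshold $n\log_4 n$ persists when the variance has a regular, compactly supported prior. With an inverse gamma prior, moment priors already fail on standard Gaussian designs when $p$ is a large multiple of $n$.

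KEY WORDS: Model space prior; Phase transition; Posterior consistency; Product moment prior; Random design; Variable selection.

## 1. INTRODUCTION

We study how many linear models can be compared under a nonlocal prior before the true model loses its posterior probability. A procedure is called consistent if this probability converges to 1 in probability. Johnson and Rossell (2012; JR12) showed that consistency is possible with fixed hyperparameters, no limit on model size, and no prior penalty on large models. Their Theorem 1 requires a moment prior of order $r\ge2$, $p\le n$, and upper and lower bounds on the eigenvalues of $X'X/n$.

The extensions to $p>n$ that we know of change this procedure. Shin, Bhattacharya, and Johnson (2018) reached $\log p=O(n^\alpha)$, $\alpha<1$, with inverse moment and exponential moment priors. Their scale parameter $\tau=o(n)$ diverges, and their models have size $o(\tau/\log p)$. Cao, Khare, and Ghosh (2020) treated hierarchical moment priors. With nearly uniform model weights they require $p=O(n^\gamma)$, $\gamma<r$, and models of size $O(n^\xi)$, $\xi<1$. Rossell (2022) obtained rates for first-order moment priors that allow a growing true model and misspecification, for models of size $o(n)$. Results for local priors use diffusing slabs or model weights that decay like a power of $p$ for each covariate (Narisetty and He 2014; Castillo, Schmidt-Hieber, and van der Vaart 2015; Yang, Wainwright, and Jordan 2016). Berger et al. (2016) considered models with more than $n$ covariates, under priors that give all such models a unit Bayes factor.

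Our main theorem contains Theorem 1 of JR12 and admits candidate models of any size. Like that theorem, it assumes a fixed true model and a known variance. For a prior of order $r\ge1$ and equal weights on $N$ models, it gives consistency when

$$p=o\{(n/\log n)^{r+1/2}\}\qquad\text{and}\qquad \log N\le(1-\eta)\tfrac n2\log n \tag{1}$$

for some $\eta>0$. The eigenvalue bounds are replaced by a weaker condition, which many random designs satisfy for every $p$. On standard Gaussian designs with moment priors, both parts of (1) are sharp.

The exponent $r+1/2$ is familiar from the Bayes factor rates of Johnson and Rossell (2010), and for $r=1$ from Rossell (2022). Our main subject is the second part of (1), which does not involve $r$. When $N=2^p$ it reads $p\le(1-\eta)n\log_4n$, and we prove that no standardized design and no fixed symmetric product prior can improve the constant.

Several tools come from elsewhere. The upper bounds use a change of measure on a likely event, in the tradition of Schwartz (1965). The bound for arbitrary designs uses the nonnegative characteristic function of a symmetric variable that vanishes with probability $1/2$. This device is familiar from Kahn, Komlós, and Szemerédi (1995), and related Fourier arguments appear in discrepancy theory (Hoberg and Rothvoss 2018). The bound for Gaussian designs uses the second moment method, as in Reeves, Xu, and Zadik (2019). They found a similar balance between entropy and Gaussian channel capacity for the recovery of a large binary signal. Here the signal is easy to recover, and the entropy is that of the false models.

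We consider the model $y\sim N(X\beta,\sigma^2I_n)$. The product moment (pMOM) prior of order $r=1,2,\dots$ on the coefficients of a model $\mathbf k\subseteq\{1,\dots,p\}$ is

$$\pi_{\mathbf k}(\beta_{\mathbf k})\propto\exp\Big(-\frac{\beta_{\mathbf k}'A_{\mathbf k}\beta_{\mathbf k}}{2\tau\sigma^2}\Big)\prod_{i\in\mathbf k}\beta_i^{2r}, \tag{2}$$

where the eigenvalues of the matrices $A_{\mathbf k}$ lie in a fixed compact subset of $(0,\infty)$. Under the product inverse moment (piMOM) prior, the coefficients are independent with density proportional to $|b|^{-(s+1)}\exp(-\tau\sigma^2/b^2)$ for a fixed $s\ge1$. In both cases $\tau$ is fixed.

Section 2 gives the consistency theorem and its converse for arbitrary designs. Section 3 gives the exact boundary for Gaussian designs, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Material that follows.

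## 2. MAIN RESULTS

Let $\beta^0$ be the true coefficient vector, $\mathbf t$ its support, and $t=|\mathbf t|$. The set $\mathbf t$, the vector $\beta^0_{\mathbf t}$, and the true variance do not depend on $n$. The design may be fixed or random. It is independent of the standardized errors $\varepsilon=(y-X\beta^0)/\sigma$, and probabilities refer to the joint law of $(X,\varepsilon)$. We write $x_i$ for the $i$th column of $X$ and $X_{\mathbf k}$ for the columns in $\mathbf k$.

Let $\Pi(\mathbf k)$ be the prior probability of model $\mathbf k$, let $\mathcal J=\{\mathbf k:\Pi(\mathbf k)>0\}$, and let $m_{\mathbf k}(y)$ be the marginal density of the data. Define

$$\mathcal O_n=\sum_{\mathbf k\ne\mathbf t}\frac{\Pi(\mathbf k)m_{\mathbf k}(y)}{\Pi(\mathbf t)m_{\mathbf t}(y)},\qquad \rho=r+\tfrac12,\qquad \zeta_n=p\Big(\frac{\log n}{n}\Big)^{\rho},$$

so that $\Pi(\mathbf t\mid y)=1/(1+\mathcal O_n)$. In the following conditions, $r\ge1$, $B$, $c>0$, and $h$ do not depend on $n$.

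**(A1)** There is an integrable function $h$ with $h(b)\le B\min(|b|^{2r},1)$ such that $\pi_{\mathbf k}(\beta_{\mathbf k})\le\prod_{i\in\mathbf k}h(\beta_i)$ for all $\mathbf k\in\mathcal J$. Also, $\pi_{\mathbf t}\ge c$ on a fixed neighborhood of $\beta^0_{\mathbf t}$.

**(A2)** We have $\|X_{\mathbf t}\|^2=O_p(n)$. For every $\mathbf k\in\mathcal J$ and every vector $v$ supported on $\mathbf k\cup\mathbf t$,
$$E\exp(-\|Xv\|^2/2)\le(1+c\|v\|^2)^{-n/2}.$$

**(A3)** $\Pi(\mathbf k)\le B\,\Pi(\mathbf t)$ for all $\mathbf k$.

Condition (A3) is that of JR12. The other two hold in the following cases.

**Lemma 1.** A pMOM prior of order $r$ satisfies (A1), and a piMOM prior satisfies (A1) for every $r$. If $\|X_{\mathbf t}\|^2=O_p(n)$, either of the following implies (A2).

(a) $X$ is fixed, and the smallest eigenvalue of $X_{\mathbf k\cup\mathbf t}'X_{\mathbf k\cup\mathbf t}/n$ is bounded away from 0, uniformly in $\mathbf k\in\mathcal J$.

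(b) The rows of $X$ are independent, and the inner product of any row with any unit vector has a density bounded by a fixed constant.

Case (b) places no restriction on $p$ or $\mathcal J$. It includes Gaussian rows whose covariance matrix has its smallest eigenvalue bounded away from 0. The square designs simulated in JR12 are of this type, although they violate the eigenvalue bounds assumed there.

**Theorem 1.** Let $\sigma^2$ be known. Suppose that (A1)–(A3) hold and that $\zeta_n\to0$. Then there is a constant $C_0$ such that

$$\mathcal O_n=O_p\Big\{\zeta_n+\frac{(C_0/n)^{n/2}}{\Pi(\mathbf t)}\Big\}. \tag{3}$$

In particular, $\Pi(\mathbf t\mid y)\xrightarrow{p}1$ if $-\log\Pi(\mathbf t)\le(1-\eta)\frac n2\log n$ for some $\eta>0$.

When $p\le n$, we have $\zeta_n\to0$ and $1/\Pi(\mathbf t)\le B2^n$. Theorem 1 of JR12 follows, now including $r=1$ and with an upper bound needed only for the true columns.

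The two terms of (3) have an informal explanation. In a small model, each unnecessary coefficient is confined by the likelihood to a short interval around 0, which has prior mass of about $n^{-\rho}$. In a large model, the coefficients can stay away from 0 while their contributions to $X\beta$ cancel. Cancellation costs about $n^{-1/2}$ for each observation, however the prior behaves near 0. The penalty on a model therefore stops growing at about $n^{-n/2}$, while the number of models continues to grow.

**Corollary 1.** Let $\sigma^2$ be known, let all $2^p$ models be equally probable, and let the design be as in Lemma 1(b). Under any pMOM or piMOM prior, $\Pi(\mathbf t\mid y)\xrightarrow{p}1$ if $p\le(1-\eta)n\log_4n$ for some $\eta>0$.

The variance need not be known if its prior is supported away from 0 and $\infty$.

**Corollary 2.** Suppose that $\sigma^2$ has the same prior density under every model. Let this density be bounded, supported on a compact subset of $(0,\infty)$, and bounded away from 0 near the true variance. Suppose that (A1) holds uniformly over its support, as it does for pMOM and piMOM priors. Then Theorem 1 and Corollary 1 remain true.

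The next theorem shows that the constant in Corollary 1 cannot be improved. It requires no randomness in the design or the data.

**Theorem 2.** Let all $2^p$ models be equally probable. Given $\sigma^2$, let the included coefficients be independent with density $\sigma^{-1}g(\cdot/\sigma)$, where $g$ is a fixed symmetric density. The variance may be known or may have any prior common to all models. Suppose that $\|x_i\|^2\le Mn$ for all $i$, with $M$ fixed. The following hold for every $y$ at which the posterior is defined.

(a) If $p\ge(1+\eta)n\log_4n$ for some $\eta>0$, then $\Pi(\mathbf t\mid y)\le e^{-cn\log n}$ for some $c>0$ and all large $n$.

(b) For the pMOM prior with $A_{\mathbf k}=I$, and $M=1$, there is a constant $C=C(r,\tau)$ such that
$$\Pi(\mathbf t\mid y)\le 2^{\,t-p}(\rho\tau p)^{n/2}\exp(Cn^2/p).$$

## 3. EXACT THRESHOLDS FOR GAUSSIAN DESIGNS

Throughout this section, $X$ has independent $N(0,1)$ entries and the prior is (2) with $A_{\mathbf k}=I$. The model prior is uniform on the $N$ models of size at most $q$, where $t<q\le p$. The choice $q=p$ imposes no limit. Define

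$$\mu_j=(2\tau)^{-n/2}\frac{\Gamma(\rho j-n/2)}{\Gamma(\rho j)},\qquad \Lambda_n=\frac n2+\max_{n/(2r)\le j\le q-t}\log\Big\{\binom{p-t}{j}\mu_j\Big\},$$

with $\Lambda_n=-\infty$ if the range of $j$ is empty. Put $S_n=\Lambda_n+(\|\varepsilon\|^2-n)/2$.

**Theorem 3.** Let $\sigma^2$ be known. Then $\Pi(\mathbf t\mid y)\xrightarrow{p}1$ if and only if $\zeta_n\to0$ and $\Lambda_n/\sqrt n\to-\infty$. More precisely:

(a) If $\zeta_n\to0$, then $\Pi(\mathbf t\mid y)-1\{S_n<0\}\xrightarrow{p}0$.

(b) If $p\ge2n$, then for some $c>0$, $\mathcal O_n\ge c\min\{\zeta_n,(\log n)^\rho\}$ with probability tending to 1.

Part (a) also describes the transition itself. If $\zeta_n\to0$ and $\Lambda_n/\sqrt{n/2}\to x$, then $\Pi(\mathbf t\mid y)$ converges in distribution to a Bernoulli variable with success probability $\Phi(-x)$. The outcome is decided by the squared length of the error vector.

**Corollary 3.** Let $\sigma^2$ be known, and fix $\eta>0$.

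(a) If $\zeta_n\to0$ and $\log N\ge(1+\eta)\frac n2\log n$, then $\Pi(\mathbf t\mid y)\xrightarrow{p}0$.

(b) Let $q=p$ and
$$p_n^*=n\log_4\Big(\frac{\rho\tau}{e}\,n\log_4n\Big).$$
Then $\Pi(\mathbf t\mid y)$ tends in probability to 1 if $p\le p_n^*-\eta n$, and to 0 if $p\ge p_n^*+\eta n$.

(c) Let $p=\lfloor n^\gamma\rfloor$ and $q=\lfloor\kappa n\rfloor$, with $\gamma>1$ and $\kappa>0$. Put
$$\gamma^*=\min\Big(r+\frac12,\ 1+\frac1{2\kappa}\Big).$$
Then $\Pi(\mathbf t\mid y)$ tends in probability to 1 if $\gamma<\gamma^*$, and to 0 if $\gamma>\gamma^*$.

With the natural limit $q=n$, part (c) gives $\gamma^*=3/2$ for every $r$, so raising the order of the prior does not raise the exponent. Part (b) can be compared with Theorem 2(b). No design with $\|x_i\|^2\le n$ accommodates more than $n/\log4+o(n)$ covariates beyond the Gaussian threshold.

Finally, some restriction on the variance prior in Corollary 2 is necessary.

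**Theorem 4.** Let $q\ge2n$, and give $\sigma^2$ a fixed inverse gamma prior. There is a constant $C_1$, depending on the hyperparameters and the true parameters, such that $\Pi(\mathbf t\mid y)\xrightarrow{p}0$ whenever $p\ge C_1n$.

## 4. DISCUSSION

A nonlocal prior penalizes coefficients that the data force toward 0. In a sufficiently large model, the data no longer force individual coefficients toward 0. This is why the first part of (1) improves with $r$ and the second does not. With equal weights on all subsets and a fixed symmetric product prior, Theorem 2 shows that the procedure must be changed once $p$ exceeds $(1+\eta)n\log_4n$.

The variance prior also matters. Because the scale of (2) is proportional to $\sigma$, a large model can reduce its penalty by taking $\sigma^2$ of order $1/n$. An inverse gamma prior charges only $e^{-O(n)}$ for such values. By Theorem 4, the linear order of $p$ in Corollary 1 of JR12 cannot be improved on Gaussian designs. By Corollary 2, truncating the variance prior restores the order $n\log n$.

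The results are asymptotic and assume a fixed true model. When $p>n$ and all subsets are allowed, no fixed design satisfies (A2), so Corollary 1 concerns most realizations of a random design. We have not determined the best constant in Theorem 4, or the analogue of $p_n^*$ for correlated designs and piMOM priors.

## SUPPLEMENTARY MATERIAL

By rescaling, we take the true variance to be 1. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $p$, or the model. Inequalities in asymptotic arguments are asserted for large $n$. Let $P$ be the projection on the span of $X_{\mathbf t}$, and let $Q=I-P$.

Let $G_m$ denote a gamma variable with shape $m$ and unit scale. For $m>1$ and $x\ge0$,

$$(1+x)^{-m}=Ee^{-xG_m},\qquad EG_m^{-a}\le\{e/(m-1)\}^a\quad(0\le a\le m-1). \tag{4}$$

The inequality follows from Lyapunov's inequality and $EG_m^{-(m-1)}=1/\Gamma(m)\le\{e/(m-1)\}^{m-1}$.

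If $Z$ is a Gaussian vector with any mean and with variances $s_i^2$, Jensen's inequality gives

$$E\prod_iZ_i^{2r}\ge\exp\Big(r\sum_iE\log Z_i^2\Big)\ge\prod_i(cs_i^2)^r, \tag{5}$$

because $|Z_i|$ is stochastically smallest when its mean is 0.

### Proof of Lemma 1

The density (2) is a Gaussian density multiplied by $\prod\beta_i^{2r}$ and divided by the Gaussian expectation of this product. By (5), the expectation is at least $c^{|\mathbf k|}$, and for $\mathbf k=\mathbf t$ it is at most $C$. Thus (A1) holds with $h(b)=Cb^{2r}e^{-cb^2}$. The piMOM density is bounded, positive away from 0, and vanishes at 0 faster than any power, so it can serve as $h$. In both cases one envelope of the same form works for all $\sigma^2$ in a compact subset of $(0,\infty)$.

Under (a), $\exp(-\|Xv\|^2/2)\le\exp(-cn\|v\|^2/2)\le(1+c\|v\|^2)^{-n/2}$.

Under (b), let $K$ bound the densities and let $U$ be uniform on $[-1/(2K),1/(2K)]$. Any variable with density at most $K$ is stochastically larger than $U$ in absolute value. Hence $E\exp(-\|Xv\|^2/2)\le f(\|v\|^2)^n$, where $f(s)=Ee^{-sU^2/2}$. The function $\{f(s)^{-2}-1\}/s$ is positive and continuous on $(0,\infty)$, with positive limits at both ends. Therefore $f(s)\le(1+cs)^{-1/2}$. ∎

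### Proof of Theorem 1 and Corollary 1

Write $\theta=X(\beta-\beta^0)$. The likelihood ratio against the truth is $\ell(\beta)=\exp(\varepsilon'\theta-\|\theta\|^2/2)$. Let $L_{\mathbf k}=\int\ell\,d\pi_{\mathbf k}$, so that $m_{\mathbf k}/m_{\mathbf t}=L_{\mathbf k}/L_{\mathbf t}$. For a model $\mathbf k\in\mathcal J$, put $\mathbf u=\mathbf k\setminus\mathbf t$ and $j=|\mathbf u|$. Set $j_0=n/\sqrt{\log n}$ and $\lambda=1/\log n$. Since $\zeta_n\to0$, we have $p=o(n^\rho)$. By (A1),

$$\int e^{-sb^2}h(b)\,db\le Cs^{-\rho}\qquad(s>0). \tag{6}$$

*Step 1: the true model.* On the ball $\|\beta_{\mathbf t}-\beta^0_{\mathbf t}\|\le n^{-1/2}$, we have $\|\theta\|=O_p(1)$ and $|\varepsilon'\theta|\le\|P\varepsilon\|\|\theta\|=O_p(1)$, uniformly. Hence $1/L_{\mathbf t}=O_p(n^{t/2})$.

*Step 2: models with $j\le j_0$.* Let $P_{\mathbf u}$ project on the span of $QX_{\mathbf u}$. Fix $M$, let $K=4\rho+4$, and define
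$$\mathcal E=\big\{\|P\varepsilon\|^2\le M,\ \ \|P_{\mathbf u}\varepsilon\|^2\le K|\mathbf u|\log n\text{ for all }\mathbf u\subseteq\mathbf t^c\text{ with }|\mathbf u|\le j_0\big\}.$$
Since $\Pr(\chi^2_d>x)\le2^{d/2}e^{-x/4}$,
$$\Pr(\mathcal E^c)\le t/M+\sum_{j\ge1}(\sqrt2\,pn^{-K/4})^j=t/M+o(1).$$
Constants in this step may depend on $M$.

Multiplication by $\ell(\beta)$ changes the law of $\varepsilon$ to that of $\varepsilon+\theta$. For a projection $H$ and $a>0$,
$$E\exp\{-a\|H(\varepsilon+\theta)\|^2\}\le\exp\{-a\|H\theta\|^2/(1+2a)\}.$$
Apply this bound and Markov's inequality with $(H,a)=(P,1)$ and with $(H,a)=(P_{\mathbf u},\lambda)$. The two projections are independent given $X$, and $P_{\mathbf u}\theta=Q\theta$. It follows that

$$E\{\ell(\beta)1_{\mathcal E}\mid X\}\le e^{M+Kj}\exp\{-(\|P\theta\|^2+\lambda\|Q\theta\|^2)/3\}. \tag{7}$$

Suppose first that $\mathbf k\supsetneq\mathbf t$. For fixed $\beta_{\mathbf u}$, the vector $Q\theta$ does not depend on $\beta_{\mathbf t}$, and $P\theta$ is $X_{\mathbf t}$ times a translate of $\beta_{\mathbf t}$. A change of scale gives
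$$\int e^{-\|P\theta\|^2/3}d\beta_{\mathbf t}=\lambda^{t/2}\int e^{-\lambda\|P\theta\|^2/3}d\beta_{\mathbf t}.$$
Using (A1) and (A2), and then (4) and (6), we obtain
$$\begin{aligned}E(L_{\mathbf k}1_{\mathcal E})&\le C^{j}\lambda^{t/2}\int(1+c\lambda\|\beta-\beta^0\|^2)^{-n/2}\prod_{i\in\mathbf u}h(\beta_i)\,d\beta_{\mathbf k}\\&\le C^j\lambda^{t/2}E(\lambda G_{n/2})^{-t/2-\rho j}\ \le\ n^{-t/2}C^j(\lambda n)^{-\rho j}.\end{aligned}$$
There are at most $p^j/j!$ such models for each $j\ge1$. Their total is at most $n^{-t/2}(e^{C\zeta_n}-1)=O(n^{-t/2}\zeta_n)$.

Suppose next that $\mathbf k\not\supseteq\mathbf t$. Then $\|\beta-\beta^0\|^2\ge b_0^2+\|\beta_{\mathbf u}\|^2$, where $b_0=\min_{i\in\mathbf t}|\beta_i^0|$. The last factor in (7) is at most $e^{-\lambda\|\theta\|^2/3}$. By (A2), its expectation is at most
$$(1+c\lambda b_0^2)^{-n/4}(1+c\lambda\|\beta_{\mathbf u}\|^2)^{-n/4}.$$
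By (4), (6), and the integrability of $h$,
$$E(L_{\mathbf k}1_{\mathcal E})\le e^{-cn/\log n}C^{j+1}(\lambda n)^{-\rho j}.$$
There are at most $2^tp^j/j!$ such models for each $j\ge0$, so their total is $O(e^{-cn/\log n})$.

Since $M$ is arbitrary, Markov's inequality, Step 1, and (A3) show that models with $j\le j_0$ contribute $O_p(\zeta_n)$ to $\mathcal O_n$.

*Step 3: models with $j>j_0$.* The event $\mathcal E'=\{\|\varepsilon\|^2\le2n\}$ has probability tending to 1, and on it $\ell(\beta)\le e^{2n-\|\theta\|^2/4}$. Let $a=\min(\rho j,n/2-1)$. By (A2) and (4),
$$\begin{aligned}E(L_{\mathbf k}1_{\mathcal E'})&\le e^{2n}E\int e^{-cG_{n/2}\|\beta_{\mathbf u}\|^2}d\pi_{\mathbf k}\le e^{2n}E\min\{1,(C/G_{n/2})^{\rho j}\}\\&\le e^{2n}E(C/G_{n/2})^a\le e^{2n}(C/n)^a.\end{aligned}$$
The second inequality uses (6) and the fact that $\pi_{\mathbf k}$ has total mass 1.

For models with $a=\rho j$, these bounds sum to at most
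$$2^te^{2n}\sum_{j>j_0}(Cpn^{-\rho}/j)^j\le2^te^{2n}\sum_{j>j_0}j^{-j}\le e^{-n},$$
because $j_0\log j_0/n\to\infty$. Each remaining model has bound at most $(C/n)^{n/2}$, and the weights $\Pi(\mathbf k)/\Pi(\mathbf t)$ sum to at most $1/\Pi(\mathbf t)$. Markov's inequality and Step 1 now give (3), with the factor $n^{t/2}$ absorbed into $C_0^{n/2}$.

In Corollary 1, $\zeta_n\to0$ because $\rho\ge3/2$, and $-\log\Pi(\mathbf t)=p\log2\le(1-\eta)\frac n2\log n$. ∎

### Proof of Corollary 2

The likelihood ratio is now $\ell(\beta,\sigma)=\sigma^{-n}\exp\{\|\varepsilon\|^2/2-\|\varepsilon-\theta\|^2/(2\sigma^2)\}$. Let $f$ be the prior density of $\sigma^2$.

In Step 1, restrict also to $|\sigma^2-1|\le n^{-1/2}$. Since $\|\varepsilon\|^2=n+O_p(\sqrt n)$, we have $\log\ell=O_p(1)$ uniformly on this set. Hence $1/L_{\mathbf t}=O_p(n^{(t+1)/2})$.

In Step 2, add to $\mathcal E$ the requirement $|\|\varepsilon\|^2-n|\le M\sqrt n$. On $\mathcal E$, the quantity $\|(Q-P_{\mathbf u})\varepsilon\|^2$ lies in a nonrandom interval $I_j$ of length at most $C(1+j)\sqrt n$. Under $(\beta,\sigma)$, this quantity is distributed as $\sigma^2\chi^2_d$ with $d\ge n/2$, independently of $P\varepsilon$ and $P_{\mathbf u}\varepsilon$. Thus (7) holds with $1/3$ replaced by a constant that is uniform in $\sigma$, and with the extra factor $\Pr(\sigma^2\chi_d^2\in I_j)$. Moreover,
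$$\int\Pr(\sigma^2\chi^2_d\in I_j)f(\sigma^2)\,d\sigma^2\le\|f\|_\infty|I_j|\,E(1/\chi^2_d)\le C2^jn^{-1/2}.$$
This compensates for the extra $n^{1/2}$ in Step 1.

In Step 3, $\ell(\beta,\sigma)\le C^ne^{-c\|\theta\|^2}$ on $\mathcal E'$, uniformly over the support of $f$. The rest of the proof is unchanged. ∎

### A lower bound for the odds

Suppose that the variance is known and that the coefficients have a common symmetric product prior. For a family $\mathcal U$ of subsets of $\mathbf t^c$, define
$$F(z)=\sum_{\mathbf u\in\mathcal U}\int\exp\big(z'X_{\mathbf u}\beta_{\mathbf u}-\|X_{\mathbf u}\beta_{\mathbf u}\|^2/2\big)\,d\pi_{\mathbf u}.$$

**Lemma 2.** The sum $\sum_{\mathbf u\in\mathcal U}m_{\mathbf t\cup\mathbf u}(y)/m_{\mathbf t}(y)$ is at least $F(0)$. For the pMOM prior with $A_{\mathbf k}=I$, it is at least $F(z)$ for a vector $z$ that depends only on $(X_{\mathbf t},\varepsilon)$ and has $\|z\|=\|Q\varepsilon\|$.

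*Proof.* The sum equals the mean of $F(y-X_{\mathbf t}\beta_{\mathbf t})$ under the posterior of $\beta_{\mathbf t}$ in model $\mathbf t$. The function $F$ is convex and even, so it is nondecreasing along rays from 0. This gives the first claim. By Jensen's inequality, the sum is at least $F(\bar z)$, where $\bar z=y-X_{\mathbf t}E(\beta_{\mathbf t}\mid y,\mathbf t)$. Since $Q\bar z=Q\varepsilon$, we can shrink $\bar z$ to length $\|Q\varepsilon\|$. ∎

### Proof of Theorem 2

Let $\mathcal U$ contain all subsets of $\mathbf t^c$, including the empty set. After dividing $y$ and $\beta$ by $\sigma$, the value $F(0)$ does not depend on $\sigma$. Lemma 2, integrated over the variance prior if there is one, gives
$$1/\Pi(\mathbf t\mid y)\ge F(0)=2^{p-t}E\exp\Big(-\frac12\Big\|\sum_{i\notin\mathbf t}b_ix_i\Big\|^2\Big).$$
Here the $b_i$ are independent, equal to 0 with probability $1/2$, and otherwise drawn from $g$.

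The characteristic function of $b_i$ is $\phi=(1+\hat g)/2$. Because $g$ is a symmetric density, $\hat g$ is real, continuous, greater than $-1$, and vanishes at infinity. Hence $c\le\phi\le1$. The expectation above equals $E\prod_{i\notin\mathbf t}\phi(x_i'\xi)$ with $\xi\sim N(0,I_n)$. Change the law of $\xi$ to $N(0,I_n/V)$ and apply Jensen's inequality. For every $V>0$, this gives

$$\log F(0)\ge(p-t)\log2-\frac n2\Big(\log V-1+\frac1V\Big)+\sum_{i\notin\mathbf t}E\log\phi\Big(\frac{\|x_i\|Z}{\sqrt V}\Big), \tag{8}$$

where $Z\sim N(0,1)$.

For (a), take $V=Kn$. The function $\log\phi$ is bounded, continuous, and zero at 0. Given $\delta>0$, we can therefore choose $K$ so that every term of the last sum is at least $-\delta$. Then $\log F(0)\ge(p-t)(\log2-\delta)-\frac n2\log(Kn)$. For small $\delta$, this is at least $cn\log n$.

For (b), $Eb_i^2=\rho\tau$, so $\phi(s)\ge1-\rho\tau s^2/2$. Together with $\phi\ge c$, this gives $\log\phi(s)\ge-\rho\tau s^2/2-Cs^4$ for all $s$. With $V=\rho\tau p$, the last sum in (8) is at least $-n/2-Cn^2/p$, and the result follows. ∎

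### Proof of Theorem 3

Write $p'=p-t$. The sum of squares $v$ of $j$ pMOM coefficients has the law of $2\tau G_{\rho j}$. Thus $\mu_j=Ev^{-n/2}$, which decreases with $j$. For $j\ge n/(2r)$, we have $\rho j-n/2\ge n/(4r)$. Since $\log(x-1)\le(\log\Gamma)'(x)\le\log x$,

$$(2\tau\rho j)^{-n/2}\le\mu_j\le\{2\tau(\rho j-n/2-1)\}^{-n/2}\le(C/n)^{n/2}. \tag{9}$$

Steps 1–4 prove part (a), so in them $p\le n^\rho$.

*Step 1: upper bound.* Put $J=n/(2r)+t$. The number of models with $|\mathbf k\setminus\mathbf t|\le J$ is at most

$$2^t(en^\rho/J)^J=\exp\Big\{\Big(\frac12-\frac1{4r}\Big)n\log n+O(n)\Big\}. \tag{10}$$

By Theorem 1, applied to the uniform prior on those of them in $\mathcal J$, they contribute $o_p(1)$ to $\mathcal O_n$.

For fixed $z$ and $\|\beta_{\mathbf u}\|^2=v$,

$$E\exp(-\|z-X_{\mathbf u}\beta_{\mathbf u}\|^2/2)=(1+v)^{-n/2}\exp\Big\{-\frac{\|z\|^2}{2(1+v)}\Big\}=:a_z(v). \tag{11}$$

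As $a_z(v)\le v^{-n/2}$, a model with $j=|\mathbf k\setminus\mathbf t|>J$ has $E(L_{\mathbf k}\mid X_{\mathbf t},\varepsilon)\le e^{\|\varepsilon\|^2/2}\mu_j$. The index $j'=\min(j,q-t)$ lies in the range defining $\Lambda_n$, and $\binom{p'}j\mu_j\le p^t\binom{p'}{j'}\mu_{j'}$. Summing over models and using $1/L_{\mathbf t}=O_p(n^{t/2})$ gives

$$\mathcal O_n\le o_p(1)+O_p(1)\,n^Ce^{S_n}. \tag{12}$$

*Step 2: reduction to a second moment.* Suppose that $\Lambda_n\ge-n$, and let $j$ attain the maximum in $\Lambda_n$. By (9),

$$\binom{p'}j\ge C^{-n}n^{n/2}. \tag{13}$$

Since the left side is at most $2^p$, it follows that $p/n\to\infty$.

Apply Lemma 2 to the subsets of size $j$. Condition on $(X_{\mathbf t},\varepsilon)$ with $\|z\|^2\le2n$. All estimates below are uniform over such $z$.

Draw $\mathbf u$ uniformly among these subsets and draw $\beta$ from $\pi_{\mathbf u}$. Write $\beta=\sqrt v\,\omega$ with $\|\omega\|=1$. The variables $v$ and $\omega$ are independent. Given $\mathbf u$, the squares of the nonzero entries of $\omega$ are Dirichlet$(\rho,\dots,\rho)$, and their signs are independent and uniform.

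Let $\nu$ be this law reweighted by $v^{-n/2}/\mu_j$. Under $\nu$, the law of $\omega$ is unchanged and $v\sim2\tau G_{\rho j-n/2}$. For suitable constants, the law of large numbers shows that
$$\Omega=\Big\{cn\le v\le Cj,\ \ \sum_i\omega_i^8\le Cj^{-3}\Big\}$$
satisfies $\nu(\Omega)\to1$. On $\Omega$ we have $v^{n/2}a_z(v)\ge c$. Therefore

$$\mathcal O_n\ge c\binom{p'}j\mu_je^{\|z\|^2/2}\,Y,\qquad Y=\int_\Omega\frac{\exp(-\|z-X\beta\|^2/2)}{a_z(v)}\,d\nu. \tag{14}$$

By (11), $EY=\nu(\Omega)\to1$. We will show that $\limsup EY^2\le1$.

Let $\tilde\beta=\sqrt{\tilde v}\,\tilde\omega$, with support $\tilde{\mathbf u}$, be an independent draw from $\nu$. Let $\Omega_2$ be the event that both draws lie in $\Omega$. Put
$$T=\omega'\tilde\omega,\qquad R=\frac{\beta'\tilde\beta}{\sqrt{(1+v)(1+\tilde v)}},$$
so that $|R|\le|T|$. Write $a=z_i/\sqrt{1+v}$ and $b=z_i/\sqrt{1+\tilde v}$. The contribution of row $i$ to $EY^2$ is the ratio of a bivariate normal density to the product of its marginals, namely
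$$(1-R^2)^{-1/2}\exp\Big\{\frac{2Rab-R^2(a^2+b^2)}{2(1-R^2)}\Big\}\le(1-R^2)^{-1/2}\exp\Big(\frac{abR}{1+R}\Big).$$
Since $\|z\|^2\le2n$ and $v,\tilde v\ge cn$,

$$EY^2\le E\big\{(1-R^2)^{-n/2}e^{C|R|};\,\Omega_2\big\}. \tag{15}$$

*Step 3: two bounds on the overlap.* The first bound is that, for every fixed $K$ and all large $n$,

$$\Pr(|T|>x,\ \Omega_2)\le2e^{-Knx^2}+e^{-Kn}\qquad(x>0). \tag{16}$$

Let $m=|\mathbf u\cap\tilde{\mathbf u}|$. On $\Omega_2$, Hölder's inequality gives $\sum_i\omega_i^2\tilde\omega_i^2\le Cm^{1/2}j^{-3/2}$. Hoeffding's inequality for the signs bounds the conditional probability of $|T|>x$ by $2\exp(-cx^2j^{3/2}m^{-1/2})$. If $j\ge Kn/c$, this proves (16), since $m\le j$.

Otherwise $n/(2r)\le j<Kn/c$. The conditional bound is then at most $2e^{-Knx^2}$ when $m\le\delta_Kj$, for a small constant $\delta_K>0$. Also $\Pr(m>\delta_Kj)\le2^j(j/p')^{\delta_Kj}\le e^{-Kn}$, because $p/n\to\infty$. This proves (16).

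The second bound is that, with $\delta=1/(4r)$,

$$\Pr(1-R^2\le x,\ \Omega_2)\le(Cx)^{(1+\delta)n/2}\qquad(0<x<1). \tag{17}$$

We use the inequality

$$\Pr\{\mathrm{Beta}(\alpha,\alpha')\le x\}\le2^{\alpha'}(4x)^\alpha. \tag{18}$$

It is trivial for $x>1/2$. For $x\le1/2$, it follows from Markov's inequality applied to $\exp\{G_{\alpha'}/2-G_\alpha/(4x)\}$, with independent gamma variables.

Let $W=\sum_{i\in\mathbf u}\tilde\omega_i^2$. Then $T=\sqrt W\,\omega'w$, where $w$ is a unit vector supported on $\mathbf u$ and determined by $(\mathbf u,\tilde\omega)$. The event in (17) requires both $1-W\le x$ and $1-(\omega'w)^2\le x$.

Given $\mathbf u$, the density of $\omega$ relative to the uniform law on the sphere is proportional to $\prod_{i\in\mathbf u}\omega_i^{2r}$. This product is at most $j^{-rj}$. Its mean under the uniform law is at least $(c/j)^{rj}$, by Jensen's inequality and $E\log\omega_i^2\ge E\log\chi_1^2-\log j$. The density is therefore at most $C^j$. Under the uniform law, $1-(\omega'w)^2$ is Beta$((j-1)/2,1/2)$. Hence (18) gives

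$$\Pr\{1-(\omega'w)^2\le x\mid\mathbf u,\tilde\omega\}\le\min\{1,(Cx)^{(j-1)/2}\}. \tag{19}$$

This proves (17) when $j\ge2n$.

Let $j<2n$. On $\Omega_2$ we have $1-R^2\ge1/(1+v)\ge c/n$, so we may assume that $x\ge c/n$. Let $D=|\tilde{\mathbf u}\setminus\mathbf u|$. By (13),
$$\Pr(D=d)\le\min\Big\{1,\ 2^jp^d\Big/\binom{p'}j\Big\}\le\min(1,\ C^nn^{\rho d-n/2}).$$
Given $D=d$ with $0<d<j$, the variable $1-W$ is Beta$(\rho d,\rho(j-d))$. Thus $\Pr(1-W\le x\mid D=d)\le C^nx^{\rho d}$, and this bound is trivially true for $d=0$ and $d=j$.

If $\rho d\ge n/2$, then $x^{\rho d}\le x^{n/2}$. If $\rho d<n/2$, then $n^{\rho d-n/2}\le C^nx^{n/2-\rho d}$. Summing over $d$ gives $\Pr(1-W\le x)\le C^nx^{n/2}$. Multiplication by (19) proves (17), because $j-1\ge\delta n$.

*Step 4: conclusion of part (a).* On $|T|\le1/2$, the integrand in (15) is at most $\exp(nT^2+C|T|)\le\exp(2nT^2+C/n)$. By (16), for $K>2$ this region contributes at most
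$$e^{C/n}\Big\{1+\int_0^{1/2}4nx\,e^{2nx^2}\big(2e^{-Knx^2}+e^{-Kn}\big)\,dx\Big\}\le1+\frac4{K-2}+o(1).$$
By (17), $E\{(1-R^2)^{-(1+\delta/2)n/2};\Omega_2\}\le C^n$, with $C$ independent of $K$. Hölder's inequality and (16) bound the contribution of $|T|>1/2$ by $C^n(3e^{-Kn/4})^{\delta/(2+\delta)}$. This tends to 0 when $K$ is large.

Since $K$ is arbitrary, $\limsup EY^2\le1$, and so $Y\xrightarrow{p}1$. By (14), when $\Lambda_n\ge-n$ we have, with probability tending to 1,

$$\mathcal O_n\ge c\exp(S_n-\|P\varepsilon\|^2/2). \tag{20}$$

The density of $\|\varepsilon\|^2$ is $O(n^{-1/2})$, so $\Pr(|S_n|\le n^{1/3})\to0$. Along indices with $\Lambda_n\ge-n$, part (a) follows from (12), (20), and $\|P\varepsilon\|=O_p(1)$. Along the remaining indices, $S_n<-n/2$ with probability tending to 1, and (12) suffices.

*Step 5: part (b).* Choose a set $I\subseteq\mathbf t^c$ of size $p_1=\min(p',\lfloor n^\rho\rfloor)\ge n$, and apply Lemma 2 to its singletons. Put $n_\pm=n\pm n^{2/3}$. With probability tending to 1, $n_-\le\|z\|^2\le n_+$ and $\|x_i\|^2\le n_+$ for all $i\in I$. Given $z$, the variables $Z_i=x_i'z/\|z\|$ are independent and standard normal.

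If $1\le Z_i\le\sqrt{\log n}$, restrict the $i$th integral in $F(z)$ to $[b_i,b_i+n^{-1/2}]$, where $b_i=\|z\|Z_i/n_+$. On this interval the exponent is at least $Z_i^2/2-2$, and the prior density is at least $c(Z_i^2/n)^r$. Therefore
$$\mathcal O_n\ge cn^{-\rho}\sum_{i\in I}U_i,\qquad U_i=Z_i^{2r}e^{Z_i^2/2}\,1\{1\le Z_i\le\sqrt{\log n}\}.$$
Here $EU_i\ge c(\log n)^\rho$ and $U_i\le\sqrt n(\log n)^r$. Since $p_1\ge n$, Chebyshev's inequality gives $\sum U_i\ge cp_1(\log n)^\rho$ with probability tending to 1. This proves (b).

Finally, if $\zeta_n$ is bounded away from 0 along a subsequence, then $p\ge2n$ eventually along it, and (b) excludes consistency. If $\zeta_n\to0$, then (a) and the central limit theorem for $\|\varepsilon\|^2$ show that consistency is equivalent to $\Lambda_n/\sqrt n\to-\infty$. ∎

### Proof of Corollary 3

(a) We have $N\le n^C\max_{j\le q-t}\binom{p'}j$. Hence there is a least $j\le q-t$ with $\log\binom{p'}j\ge(1+\eta/2)\frac n2\log n$. By (10), $j\ge n/(2r)$. Minimality gives $j\le p'/2$ and $2^j\le\binom{p'}j\le p\binom{p'}{j-1}$, so $j=O(n\log n)$. By (9), $\Lambda_n\ge\frac\eta4n\log n-O(n\log\log n)$, and Theorem 3(a) applies.

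(b) Adding columns can only increase $\mathcal O_n$, so it suffices to take $p=p_n^*\pm\eta n+O(1)$. Then $\zeta_n\to0$. We claim that
$$\Lambda_n=p\log2-\frac n2\log\frac{\rho\tau p}e+O(n^2/p).$$
The lower bound follows from (9) with $j=\lfloor p'/2\rfloor$. For the upper bound, use $\log\binom{p'}j\le p\log2-2(j-p'/2)^2/p'$. By (9), $\log\mu_j+\frac n2\log(\rho\tau p)$ is at most $Cn\log\log n$ when $j<p'/4$, and at most $Cn(|j-p'/2|+n)/p$ otherwise. In the first case the quadratic term dominates. In the second, maximizing over $j$ leaves $O(n^2/p)$. This proves the claim.

Consequently $\Lambda_n=\pm\eta n\log2+o(n)$, and Theorem 3(a) applies.

(c) Here $\log N=\kappa(\gamma-1)n\log n+O(n)$. If $\gamma<\gamma^*$, apply Theorem 1. If $\gamma^*<\gamma<\rho$, apply part (a). If $\gamma\ge\rho$, then $\zeta_n\to\infty$ and Theorem 3(b) applies. ∎

### Proof of Theorem 4

Call a model $\mathbf k\subseteq\mathbf t^c$ of size $2n$ *regular* if, for every $i\in\mathbf k$, $\|x_i\|^2\le2n$ and the smallest eigenvalue of $H_i=X_{\mathbf k\setminus\{i\}}X_{\mathbf k\setminus\{i\}}'$ is at least $n/10$. For $m\ge n$, the smallest singular value of an $n\times m$ standard Gaussian matrix is below $\sqrt m-\sqrt n-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Together with a chi-squared tail bound, this shows that each such model is regular with probability tending to 1.

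By Markov's inequality, at least half of these models are regular with probability tending to 1. We may also assume that $\|y\|^2\le Cn$ and $\|Qy\|^2\ge n/2$.

Fix a regular model and $\sigma^2\in[1/n,2/n]$. Then
$$m_{\mathbf k}(y\mid\sigma^2)=N\{y;0,\sigma^2(I+\tau X_{\mathbf k}X_{\mathbf k}')\}\ E\prod_{i\in\mathbf k}\frac{Z_i^{2r}}{(2r-1)!!},$$
where $Z$ is Gaussian with covariance $(I+\tau X_{\mathbf k}'X_{\mathbf k})^{-1}$. Its variances are $\{1+\tau x_i'(I+\tau H_i)^{-1}x_i\}^{-1}\ge1/21$. By (5), the expectation is at least $C^{-n}$.

The matrix $\sigma^2(I+\tau X_{\mathbf k}X_{\mathbf k}')$ has trace at most $Cn$ and smallest eigenvalue at least $\tau/10$. The normal density is therefore also at least $C^{-n}$. The inverse gamma prior gives $[1/n,2/n]$ mass at least $C^{-n}$. Hence $m_{\mathbf k}(y)\ge C^{-n}$.

On the other hand, $m_{\mathbf t}(y)$ is at most the maximized likelihood $(2\pi e\|Qy\|^2/n)^{-n/2}\le C^n$. Thus, with probability tending to 1,
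$$\mathcal O_n\ge\frac12\binom{p-t}{2n}C^{-n}\ge\frac12\Big(\frac{p-t}{2n}\Big)^{2n}C^{-n}.$$
This diverges when $p\ge C_1n$ and $C_1$ is large. ∎
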